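# Strong Convergence of the Unmodified Mann Iteration for Strict Pseudocontractions on Nonexpansive Retracts of $L_p$, $2<p<\infty$

Claude

*Autonomous unpublished manuscript*

**Abstract.** Mann's iteration can fail to converge in norm in a Hilbert space, and for this reason it is usually modified by an anchor or a viscosity term. We prove that no modification is needed for a strictly pseudocontractive self-mapping of a nonexpansive retract of a real space $L_p(\mu)$, $2<p<\infty$. If the mapping has a fixed point, then under the usual step size conditions its Mann iterates converge in norm. The measure is arbitrary and no compactness is assumed. With suitable step sizes, the theorem remains true when the exponent $2$ in the definition of a strict pseudocontraction is replaced by any $q\in(1,p)$. It fails for $q=p$, and it fails on general closed convex sets.

## 1. Introduction

A nonempty subset $C$ of a smooth real Banach space $E$ is called a *nonexpansive retract* if there is a mapping $Q:E\to C$ which fixes each point of $C$ and satisfies

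$$\|Qx-Qy\|\le\|x-y\|,\qquad x,y\in E. \tag{1.1}$$

Let $q>1$, and let $j_q$ be the duality mapping with gauge $t^{q-1}$. We call $T:C\to C$ a *$q$-strict pseudocontraction* if, for some $\lambda>0$, the mapping $A=I-T$ satisfies

$$\langle Ax-Ay,\,j_q(x-y)\rangle\ge\lambda\|Ax-Ay\|^q,\qquad x,y\in C. \tag{1.2}$$

For $q=2$ these are the strict pseudocontractions of Browder and Petryshyn [1].

The basic method for finding a fixed point of $T$ is Mann's iteration $x_{n+1}=(1-k_n)x_n+k_nTx_n$. Its weak convergence is well understood [2–4]. Norm convergence is known under additional hypotheses, such as demicompactness [1], strong pseudocontractivity [5], or oddness of a nonexpansive mapping [6]. In general it fails, as Genel and Lindenstrauss [7] showed in Hilbert space.

This example has led to many modified schemes; see, for instance, [3, 8, 9]. Zheng and Shi [10] consider a strict pseudocontraction on a sunny nonexpansive retract of a uniformly convex and $2$-uniformly smooth space with a weakly sequentially continuous duality mapping. They obtain norm convergence by adding a viscosity term with nonsummable coefficients.

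The standard non-Hilbert examples of uniformly convex and $2$-uniformly smooth spaces are $L_p$ and $\ell_p$ with $2<p<\infty$. We show that in these spaces the retract hypothesis of [10] already forces norm convergence. For every $q$-strict pseudocontraction of a nonexpansive retract which has a fixed point, with $1<q<p$, Mann's iteration converges in norm under the step size conditions of Theorem 3.2. Neither $q<p$ nor the retract hypothesis can be omitted. We do not treat $p<2$.

The proof passes to a larger $L_p$-space, in which the iterates give rise to a sequence of fixed points. Since $C$ is a retract, the fixed point set is stable under pointwise medians. The main step, Lemma 2.6, shows that oscillation of the iterates would produce many more fixed points, including truncated copies of the iterates themselves. This contradicts Fejér monotonicity. A second argument excludes the escape of mass.

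The median property is derived from ideas in the theory of optimal and contractive sets [11–13], and we claim no novelty for it. Another rigidity theorem was recently obtained by Wu [14]: for $p\ne2$, nonexpansive mappings with locally compact displacement on connected open subsets of $L_p[0,1]$ are translations. Here there is no compactness assumption, and $C$ may have empty interior.

## 2. Preliminaries

Throughout this section, $2<p<\infty$, $1<q<p$, $E=L_p(\mu)$ is real, $Q:E\to C$ is a nonexpansive retraction, and $T:C\to C$ satisfies (1.2). We write $A=I-T$ and $F=\mathrm{Fix}(T)$. Conjugate exponents are denoted by $p'$ and $q'$.

Put $J(t)=|t|^{p-2}t$, and apply $J$ pointwise to functions. Then (1.2) becomes

$$\langle Ax-Ay,\,J(x-y)\rangle\ge\lambda\|x-y\|^{p-q}\|Ax-Ay\|^q. \tag{2.1}$$

In particular, $A$ is Lipschitz and accretive. We denote by $\operatorname{med}(x,y,z)$ the pointwise median.

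**Lemma 2.1** (see [15]). *There is $c_p>0$ such that, for $x,y\in E$ and $0\le k\le1$,*

$$\|x+y\|^2\le\|x\|^2+2\langle y,j_2(x)\rangle+(p-1)\|y\|^2,$$

$$\|(1-k)x+ky\|^p\le(1-k)\|x\|^p+k\|y\|^p-c_pk(1-k)\|x-y\|^p.$$

**Lemma 2.2** (see [16]). *For bounded sequences $\{x_m\},\{z_n\}$ in an $L_p$-space and an ultrafilter $\mathcal U$ on $\mathbb N$,*

$$\lim_{n,\mathcal U}\lim_{m,\mathcal U}\|x_m-z_n\|=\lim_{m,\mathcal U}\lim_{n,\mathcal U}\|x_m-z_n\|.$$

**Lemma 2.3** (compare [11–13]). *The sets $C$ and $F$ are closed, convex, and stable under $\operatorname{med}$.*

*Proof.* The fixed point set $G$ of a nonexpansive mapping $R:E\to E$ is closed and convex, by strict convexity. Both sets are of this form. Indeed, $C=\mathrm{Fix}(Q)$. For small $t>0$, the contraction principle applied to $x\mapsto(y+tTx)/(1+t)$ defines $(I+tA)^{-1}:C\to C$. This mapping is nonexpansive, and $F=\mathrm{Fix}((I+tA)^{-1}Q)$.

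Let $M(a,b,c)$ be the real number $t$ minimizing $|t-a|^p+|t-b|^p+|t-c|^p$. If $x_1,x_2,x_3\in G$, then $M(x_1,x_2,x_3)$ is the unique minimizer of $z\mapsto\sum\|z-x_i\|^p$. Since $R$ does not increase this functional, the minimizer belongs to $G$.

Let $\mathcal T$ be the set of functions $\mathbb R^3\to\mathbb R$ generated from the coordinates by $M$ and convex combinations. These functions preserve $G$. They are nondecreasing and commute with affine maps of $\mathbb R$, so they are homogeneous and $1$-Lipschitz for the maximum norm. It is therefore enough to approximate $\operatorname{med}$ by members of $\mathcal T$ on each finite set $\{w^1,\dots,w^N\}$.

Let $H\subset\mathbb R^N$ be the closure of $\{(t(w^1),\dots,t(w^N)):t\in\mathcal T\}$. The convex body $H_\epsilon=H+[-\epsilon,\epsilon]^N$ is stable under $M$, applied coordinatewise. By [17, Theorem 18.8], it is the intersection of its supporting half-spaces at the points where the supporting hyperplane is unique. At such a point the tangent cone is a half-space $\{\sum a_iu_i\le0\}$, and it too is stable under $M$.

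Suppose that three coefficients, say $a_1,a_2,a_3$, are nonzero. Take three vectors $u$ supported on these coordinates, for which $(a_1u_1,a_2u_2,a_3u_3)$ runs through the permutations of $(2,-1,-1)$. These vectors and their negatives lie in the tangent cone. Hence $M(2,-1,-1)=0$, which is false for $p\ne2$.

Thus $H_\epsilon$ is defined by inequalities of the form $a_iu_i\le c-a_ju_j$. The median preserves each such inequality, since it is monotone and commutes with affine maps. Consequently $H=\bigcap_\epsilon H_\epsilon$ is stable under $\operatorname{med}$, and it contains $(\operatorname{med}(w^i))_{i\le N}$. □

**Lemma 2.4.** *Let $G$ be $C$ or $F$, and suppose that $0,1_\Omega\in G$ for a measurable set $\Omega$. Let $u_1,\dots,u_N\in G$ satisfy $0\le u_i\le1_\Omega$. If $\Psi:[0,1]^N\to[\frac14,\frac34]$ is nondecreasing in each variable and $\frac14$-Lipschitz for the maximum norm, then $1_\Omega\Psi(u_1,\dots,u_N)\in G$.*

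*Proof.* Taking medians with $0$ and $1_\Omega$ shows that $\{u\in G:0\le u\le1_\Omega\}$ is a closed convex lattice. With $t$ ranging over a countable dense subset of $[0,1]^N$, we have on $\Omega$

$$\Psi(u)=\inf_t\max\Big\{\Psi(t),\ \max_i\big[\Psi(t)+\tfrac14(u_i-t_i)\big]\Big\}.$$

Each entry is a convex combination of $0$, $1_\Omega$, and some $u_i$. □

The next lemma constructs a scalar random walk. Its part depending on the starting point almost disappears with very high probability, although each individual step has little influence on the outcome.

**Lemma 2.5.** *Let $0<\rho<\frac1{10}$, $0<\eta<\frac12$, and $0<\kappa<1$. Put $\mathbb T=\mathbb R/\mathbb Z$ and $\Gamma=[0,5\rho]\subset\mathbb T$. There are $K,l\in(0,\kappa)$ such that, for all large $n$, there exist continuous real functions*

$$\tau_i(\varphi),\quad s_i(s,\varphi),\quad Y_i(s,\varphi)\qquad(0\le i\le n,\ s\in[0,l],\ \varphi\in\mathbb T^n),$$

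*independent of $\varphi_{i+1},\dots,\varphi_n$, with the following properties, where $X_i=\tau_i+s_i$.*

(i) *$\tau_0=0$, $s_0=s$, $Y_0=s^{p-1}$, and for $i\ge1$,*

$$J(X_i-X_{i-1})=\Big(\frac Kn\Big)^{p-1}Y_i,\qquad\int_{\mathbb T}Y_i\,d\varphi_i=\frac{\rho}{4p}\,Y_{i-1}.$$

(ii) *$|\tau_i|\le\kappa$. The function $s_i$ is nondecreasing and $3$-Lipschitz in $s$, and vanishes at $s=0$. Both $\tau_i$ and $s_i$ are $(\kappa/n)$-Lipschitz in each $\varphi_j$.*

(iii) *If at least $\eta n$ of the $\varphi_j$ lie outside $\Gamma$, then $s_{n-1},s_n\le\rho^n$.*

*Proof.* Put $r=1/(p-1)<1$. For $\nu=1,2,3$, let $\beta_\nu$ be the tent function of height $1$ over $\Gamma_\nu=[\nu\rho,(\nu+1)\rho]$. Let $\beta_0$ be the continuous function which is $1$ outside $\Gamma$, $0$ on $[\rho,4\rho]$, and affine on the two remaining arcs. At each point at most one of the four functions is nonzero. Also $\int\beta_\nu^{p-1}=\rho/p$ for $\nu\ge1$. Set

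$$c=\frac p\rho\int\beta_0^{p-1}\ge p.$$

We shall choose first $K\le1/(2c)$ and then $l\le1/(3c)$ sufficiently small. Put $\epsilon=K/n$, and for $s\ge0$ define $d(s)\ge0$ by

$$d(s)+\epsilon\,d(s)^r=s. \tag{2.2}$$

Then $d(0)=0$ and $0\le d'\le1$.

Start from the values in (i). With $\beta_\nu=\beta_\nu(\varphi_i)$ and $d=d(s_{i-1})$, define

$$v_i=-\beta_0d^r+\beta_1(1+cd)^r+\beta_2\Big(1+\frac{Y_{i-1}}4\Big)^r-2^r\beta_3,\qquad Y_i=J(v_i). \tag{2.3}$$

Define $v_i^0,Y_i^0$ by the same recursion with $d=0$ and $Y_0^0=0$, and put

$$\tau_i=\tau_{i-1}+\epsilon v_i^0,\qquad s_i=s_{i-1}+\epsilon(v_i-v_i^0).$$

As long as the $s_i$ stay in $[0,1/c]$, we have $|Y_i|,|v_i|\le2$. We verify below that they do. Moreover,

$$\int Y_i\,d\varphi_i=\frac\rho p\Big[-cd+(1+cd)+\Big(1+\frac{Y_{i-1}}4\Big)-2\Big],$$

which gives (i).

Next, divide the indices into blocks by cutting just before each $j$ with $\varphi_j\notin\Gamma_2$. Consider a block starting at such a $j$. Its values $v_i,Y_i$ depend on the past only through $\sigma=s_{j-1}$. For $0<\sigma\le1/c$, formula (2.3) gives, within the block,

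$$|\partial_\sigma Y_{j+h}|\le4^{-h}c\,d'(\sigma)\quad(h\ge0),\qquad|\partial_\sigma v_{j+h}|\le2\cdot4^{-h}c\,d'(\sigma)\quad(h\ge1).$$

The derivative of $(1+cd(\sigma))^r$ is at most $cd'(\sigma)$. Hence, by (2.2), at every index $i$ of the block,

$$s_i=(1-\beta_0(\varphi_j))\sigma+\beta_0(\varphi_j)d(\sigma)+R(\sigma),\qquad R(0)=0,\quad|R'|\le2\epsilon c\,d'\le\frac{d'}n. \tag{2.4}$$

This function of $\sigma$ is nondecreasing, is $(1+1/n)$-Lipschitz, and vanishes at $0$. If $\varphi_1\in\Gamma_2$, the first block acts by $s\mapsto s+R(s)$ with $R(0)=0$ and $|R'|\le\epsilon(p-1)\le1/n$, so it has the same three properties. There are at most $n$ blocks. Thus $s_i$ is nondecreasing and $3$-Lipschitz in $s$, and $0\le s_i\le3l\le1/c$.

Now vary $\varphi_j$ within one of the four arcs with endpoints $\rho,2\rho,3\rho,4\rho$. The blocks do not change. In the block containing $j$, the functions $v_{j+h}$ and $v^0_{j+h}$ have Lipschitz constants $O(4^{-h})$ in $\varphi_j$, with constants depending only on $p$ and $\rho$. In later blocks the $v_i^0$ are unaffected, and the change in $s_i$ is multiplied by at most $3$ in total. By continuity, $\tau_i$ and $s_i$ are $O(K/n)$-Lipschitz in $\varphi_j$ on all of $\mathbb T$. Since $|\tau_i|\le2K$, property (ii) holds for small $K$.

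Finally, we prove (iii). Stop the recursion at $n-1$ or at $n$. Let $\sigma_h$ be the value of $s_i$ at the end of block $h$, with $\sigma_0=s$, and put $t_h=(1+1/n)^{-h}\sigma_h$. This sequence is nonincreasing. At least $\eta n-1$ blocks start with $\beta_0=1$, and for each of them (2.2) and (2.4) give

$$t_h+\frac\epsilon3t_h^r\le t_{h-1}. \tag{2.5}$$

If such a block has $t_h>t_{h-1}/2$, then $t_{h-1}^{1-r}-t_h^{1-r}\ge(1-r)\epsilon/6$. This can happen at most $6l^{1-r}n/((1-r)K)$ times, which is at most $\eta n/4$ for small $l$. Therefore $t_h\le2^{-\eta n/4}$ after the first $\lceil\eta n/2\rceil$ of these blocks. For large $n$, each of the remaining ones gives

$$t_h\le(3t_{h-1}/\epsilon)^{p-1}\le t_{h-1}^{p/2}.$$

At least $\eta n/2-2$ of them remain, and $p/2>1$. The final value is thus doubly exponentially small in $n$. □

The following lemma turns an oscillating sequence of fixed points into a large family of new fixed points.

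**Lemma 2.6.** *Suppose that $\mu(\Omega)=1$ and $0,1_\Omega\in F$. Let $\xi_1,\xi_2,\ldots\in F$ satisfy $0\le\xi_j\le1_\Omega$. Let $\mathcal G_1\subset\mathcal G_2\subset\cdots$ be $\sigma$-algebras of measurable subsets of $\Omega$ such that $\xi_j$ is $\mathcal G_{j+1}$-measurable and*

$$\mathbb E[\xi_j\mid\mathcal G_j]=a,\qquad\mathbb E[\xi_j^2\mid\mathcal G_j]=b,$$

*where the functions $a,b$ do not depend on $j$. For $0<\delta<1$ put $w=(b-a^2-2\delta)_+$. Then there are $B\in F$ and $l\in(0,1)$ such that*

$$B+lwy\in F\qquad\text{for every }y\in C\text{ with }0\le y\le1_\Omega.$$

*Proof.* Functions on $\Omega$, including constants, are extended by zero. Put $\theta=\min\{2,q'/p'\}$. Since $q<p$, we have $\theta>1$. Choose in turn $\eta\in(0,\frac12)$, $\rho\in(0,\frac1{10})$, and $m\in\mathbb N$ so that

$$\theta(1-2\eta)>1,\qquad440\,p\,\rho^{\theta(1-2\eta)-1}<1,\qquad(1-\delta)^m\le\rho. \tag{2.6}$$

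Apply Lemma 2.5 with $\kappa=\delta/(1000m)$.

By orthogonality of martingale differences, the averages of the $\xi_j$ and the $\xi_j^2$ converge to $a$ and $b$ in $L_2(\Omega)$. Being bounded, they also converge in $E$. Lemma 2.4 gives $\frac14+\frac18\xi_j^2\in F$, so $a$ and $\tilde b=\frac14+\frac18b$ belong to $F$. Consequently

$$B_n=\frac38+\frac1{32}\Big(a+\tilde b+\frac1{nm}\sum_{j=1}^{nm}\xi_j\Big)$$

belongs to $F$ and converges to some $B\in F$. Fix $y$ as in the statement, and put $s=lwy$. We may assume that $s\ne0$.

First, we construct a random path in $C$. On an auxiliary probability space, with expectation $\mathbf E$, take independent variables $U_1,\dots,U_n$ uniform on $\mathbb T$ and $M_1,\dots,M_{nm}$ uniform on $[0,1/\delta]$. With $N_i=\{(i-1)m+1,\dots,im\}$, define

$$\varphi_i(\omega)=U_i+\sum_{j\in N_i}M_j\xi_j(\omega)\pmod1.$$

This is a continuous form of universal hashing [18]. Evaluate the functions of Lemma 2.5 at $(s(\omega),\varphi(\omega))$, and set $z_i=B_n+X_i$. We claim that, for every value of the auxiliary variables,

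$$z_i\in C,\qquad B_n+\tau_n\pm\tfrac1{16}\in F,\qquad B_n+2\tau_n-\tau_{n-1}\in F. \tag{2.7}$$

To see this, write $w=\min\{1,(8\tilde b-2-a^2-2\delta)_+\}$. Regard $X_i$, $\tau_n$, and $2\tau_n-\tau_{n-1}$ as functions of the real variables $y,a,\tilde b,\xi_1,\dots,\xi_{nm}\in[0,1]$. By Lemma 2.5(ii), they are bounded in modulus by $1/32$ and are nondecreasing in $y$. Their Lipschitz constants are at most $1/32$ in each of $y,a,\tilde b$, and at most $1/(32nm)$ in each $\xi_j$.

After $B_n$ is added, they are therefore nondecreasing in every variable, with Lipschitz constant at most $7/32$ for the maximum norm. All the functions in (2.7) take values in $[\frac14,\frac34]$, and only $z_i$ involves $y$. Lemma 2.4 proves the claim.

Next, we follow $A$ along this path. Accretivity and Lemma 2.5(i) give $\langle Az_{i-1},Y_i\rangle\le\langle Az_i,Y_i\rangle$. The point $z_{i-1}$ does not depend on $U_i$, while integration in $U_i$ turns $Y_i$ into $\rho Y_{i-1}/(4p)$. Since $z_0=B_n+s$, $Y_0=J(s)$, and $AB_n=0$, we obtain

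$$\lambda\|s\|^{p-q}\|A(B_n+s)\|^q\le\langle Az_0,Y_0\rangle\le\Big(\frac{4p}\rho\Big)^n\mathbf E\langle Az_n,Y_n\rangle. \tag{2.8}$$

Below, $c$ denotes constants independent of $n$ and of the auxiliary variables. Apply (2.1) to $z_n$ and each of the fixed points $B_n+\tau_n\pm\frac1{16}$, and add. This gives

$$\lambda16^{q-p}\|Az_n\|^q\le\big\langle Az_n,\,J(\tfrac1{16}+s_n)-J(\tfrac1{16}-s_n)\big\rangle\le c\|Az_n\|\,\|s_n\|_{p'}. \tag{2.9}$$

Put $\Delta=\tau_n-\tau_{n-1}$ and $\bar s=\max\{s_{n-1},s_n\}$. Comparison with the last fixed point in (2.7) gives $\langle Az_n,J(\Delta-s_n)\rangle\le0$. Hence, using (2.9),

$$\begin{aligned}
\Big(\frac Kn\Big)^{p-1}\langle Az_n,Y_n\rangle
&\le\langle Az_n,\,J(\Delta+s_n-s_{n-1})-J(\Delta-s_n)\rangle\\
&\le c\|Az_n\|\,\|\bar s\|_{p'}\le c\|\bar s\|_{p'}^{q'}.
\end{aligned}\tag{2.10}$$

Call $\omega$ *active* if $w(\omega)>0$ and fewer than $\eta n$ of the $\varphi_i(\omega)$ lie outside $\Gamma$. Let $\pi$ be the measure of the active set. We have $\bar s\le1$ everywhere, and $\bar s\le\rho^n$ off the active set. Therefore

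$$\|\bar s\|_{p'}^{q'}\le\Big(\int_\Omega\bar s\,d\mu\Big)^\theta\le(\pi+\rho^n)^\theta. \tag{2.11}$$

Finally, we estimate $\mathbf E\pi^2$. Fix $\omega,\omega'\in\Omega$. Let $\chi_i(\omega,\omega')$ be $1$ if $|\xi_j(\omega)-\xi_j(\omega')|<\delta$ for all $j\in N_i$, and $0$ otherwise. If $\chi_i=0$, then $\varphi_i(\omega)-\varphi_i(\omega')$ has density at most $2$ on $\mathbb T$. It is also independent of the uniform variable $\varphi_i(\omega)$. Thus the events

$$\{\varphi_i(\omega)\in\Gamma,\ \varphi_i(\omega')\in\Gamma\},\qquad1\le i\le n,$$

which are independent, have probabilities at most $50\rho^2+5\rho\chi_i$.

On the $\mathcal G_1$-measurable set $\{w>0\}$ we have, for each $t\in[0,1]$,

$$2\delta<b-a^2\le\mathbb E[(\xi_j-t)^2\mid\mathcal G_j]\le\delta+\mu\big(|\xi_j-t|\ge\delta\mid\mathcal G_j\big).$$

Keep $\omega'$ fixed and take $t=\xi_j(\omega')$. Successive conditioning shows that, on $\{w>0\}$, the conditional expectation of $\chi_i(\cdot,\omega')$ given $\mathcal G_{(i-1)m+1}$ is at most $(1-\delta)^m\le\rho$. For every $S\subset\{1,\dots,n\}$ it follows that

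$$\int_{\{w>0\}}\prod_{i\in S}\big(50\rho^2+5\rho\chi_i(\omega,\omega')\big)\,d\mu(\omega)\le(55\rho^2)^{|S|}.$$

If both $\omega$ and $\omega'$ are active, at least $(1-2\eta)n$ of the events occur. Summing over the possible sets $S$ and using Fubini's theorem, we get

$$\mathbf E\pi^2\le110^n\rho^{2(1-2\eta)n}.$$

Since $\theta\le2$, this yields $\mathbf E(\pi+\rho^n)^\theta\le4\cdot110^n\rho^{\theta(1-2\eta)n}$. Combining it with (2.8), (2.10), and (2.11), we find

$$\lambda\|s\|^{p-q}\|A(B_n+s)\|^q\le c\,n^{p-1}\big(440\,p\,\rho^{\theta(1-2\eta)-1}\big)^n.$$

The right side tends to zero by (2.6). Hence $A(B+s)=0$. □

The last lemma is a standard ultrapower construction; see [19] for background.

**Lemma 2.7.** *Let $\{x_n\}\subset C$ be bounded, and let $\mathcal U$ be a free ultrafilter with $\lim_{\mathcal U}\|Ax_n\|=0$. There are a space $\tilde E=L_p(\tilde\mu)$, closed sublattices $E=E_0\subset E_1\subset\cdots\subset\tilde E$, a nonexpansive retract $\tilde C\supset C$ of $\tilde E$, an extension $\tilde T:\tilde C\to\tilde C$ satisfying (1.2), and points $f_i\in E_{i+1}\cap\mathrm{Fix}(\tilde T)$, $i\ge0$, with the following properties.*

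(i) *For $z\in\mathrm{Fix}(\tilde T)$ and a finite set $Z\subset E$, there are $u_j\in C$ with $Au_j\to0$ and $\|x-u_j\|\to\|x-z\|$ for all $x\in Z$.*

(ii) *If $\Phi$ is continuous and positively homogeneous of degree $p$, and $u_1,\dots,u_N\in E_i$, then*

$$\int\Phi(f_i,u_1,\dots,u_N)\,d\tilde\mu=\lim_{n,\mathcal U}\int\Phi(x_n,u_1,\dots,u_N)\,d\tilde\mu.$$

(iii) *Let $g,u\in E_i$ with $g\ne0$. On $\{g\ne0\}$ put $P_g=\|g\|^{-p}|g|^p\tilde\mu$, and let $\mathcal G_i^g$ be generated by the functions $v/g$, $v\in E_i$. For bounded continuous $\psi:\mathbb R\to\mathbb R$,*

$$\mathbb E\Big[\psi\Big(\frac{f_i-u}g\Big)\,\Big|\,\mathcal G_i^g\Big]=\lim_{n,\mathcal U}\psi\Big(\frac{x_n-u}g\Big)\quad\text{weakly in }L_2(P_g).$$

*Proof.* Let $E_{i+1}$ be the ultrapower of $E_i$ along $\mathcal U$, and let $f_i\in E_{i+1}$ be the class of $(x_n)$. The completion $\tilde E$ of $\bigcup E_i$ is a Banach lattice whose norm is $p$-additive on disjoint elements. By Kakutani's representation theorem it is an $L_p$-space.

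The integral of $\Phi$, evaluated on finitely many classes, is the ultralimit of its integrals on representatives. For $\Phi=|t|^p$, with $t$ a lattice-linear expression, this is the definition of the ultrapower norm. The general case follows by approximating $\Phi_+^{1/p}$ and $\Phi_-^{1/p}$ by such expressions, uniformly on the unit sphere. This proves (ii).

Extend $Q$ and $TQ$ coordinatewise at each stage, and then by continuity. Let $\tilde C$ be the range of the extension of $Q$, and let $\tilde T$ be the extension of $TQ$ restricted to $\tilde C$. The preceding paragraph shows that (2.1) is preserved, and the choice of $\mathcal U$ gives $\tilde Tf_i=f_i$.

To obtain (i), approximate $z$ by a point of some $\tilde C\cap E_i$ and pass $i$ times to suitable representatives.

For (iii), apply (ii) to $|g|^p\psi((f_i-u)/g)V$, where $V$ is a bounded continuous function of finitely many quotients $v/g$ with $v\in E_i$. Such functions $V$ are dense in $L_1(\mathcal G_i^g,P_g)$. □

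## 3. Main Results

Our standing assumptions are as follows:

(C1) $E=L_p(\mu)$ is real, $2<p<\infty$, and $\mu$ is an arbitrary measure;

(C2) $Q$ is a nonexpansive retraction of $E$ onto $C$;

(C3) $T:C\to C$ satisfies (1.2) with $\lambda>0$ and $1<q<p$;

(C4) $\mathrm{Fix}(T)\ne\emptyset$.

The retraction need not be sunny. Every strict pseudocontraction satisfies (C3) with $q=2$.

*Algorithm 3.1.* Given $k_n\in[0,1]$, let $\{x_n\}\subset C$ satisfy

$$x_{n+1}=(1-k_n)x_n+k_nTx_n+e_n,\qquad\sum_{n=0}^\infty\|e_n\|<\infty. \tag{3.1}$$

The case $e_n=0$ is Mann's iteration.

**Theorem 3.2.** *Assume (C1)–(C4) and one of the following conditions:*

(a) *$q=2$, $k_n\le2\lambda/(p-1)$, and $\sum k_n\big(2\lambda-(p-1)k_n\big)=\infty$;*

(b) *$T$ is nonexpansive and $\sum k_n(1-k_n)=\infty$;*

(c) *$\sum k_n=\infty$ and $\sum k_n^2<\infty$.*

*Then the sequence (3.1) converges in norm to a fixed point of $T$.*

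*Proof.* First, we record the usual estimates. Put $S_n=I-k_nA$. For $x\ne y$, Lemma 2.1 gives

$$\|S_nx-S_ny\|^2\le\|x-y\|^2-2\lambda k_n\|x-y\|^{2-q}\|Ax-Ay\|^q+(p-1)k_n^2\|Ax-Ay\|^2. \tag{3.2}$$

In cases (a) and (b), $S_n$ is nonexpansive. In case (c), its Lipschitz constant is at most $1+O(k_n^2)$. Comparison with a fixed point $x^*$ shows that $\{x_n\}$ is bounded. Moreover,

$$\liminf_{n\to\infty}\|Ax_n\|=0. \tag{3.3}$$

Otherwise $\|Ax_n\|$ and $\|x_n-x^*\|$ would eventually lie between positive constants. Summing (3.2) with $x=x_n$ and $y=x^*$ would then contradict (a) or (c). In case (b), use the second inequality of Lemma 2.1 instead.

Since $\|S_nu-u\|\le\|Au\|$, the Lipschitz bounds also give numbers $\epsilon_n\to0$ such that

$$\limsup_{j\to\infty}\big(\|x_m-u_j\|-\|x_n-u_j\|\big)\le\epsilon_n\Big(1+\limsup_{j\to\infty}\|u_j\|\Big) \tag{3.4}$$

whenever $m\ge n$ and $\{u_j\}\subset C$ is bounded with $Au_j\to0$. From now on we use only boundedness, (3.3), and (3.4).

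Choose a free ultrafilter $\mathcal U$ with $\lim_{\mathcal U}\|Ax_n\|=0$, and apply Lemma 2.7. Write $\tilde F=\mathrm{Fix}(\tilde T)$. By (3.4) and Lemma 2.7(i),

$$\|x_m-z\|\le\|x_n-z\|+\epsilon_n(1+\|z\|),\qquad m\ge n,\quad z\in\tilde F. \tag{3.5}$$

Next, we exclude oscillation by proving that

$$\operatorname{med}(f_0,f_1,f_2)=\operatorname{med}(f_0,f_1,f_3). \tag{3.6}$$

We may suppose that $h=f_1-f_0\ne0$. On $\Omega=\{h\ne0\}$, with probability $P_h$, define functions $y_n$ and $\xi_j$, $j\ge1$, by

$$f_0+hy_n=\operatorname{med}(f_0,f_1,x_n),\qquad f_0+h\xi_j=\operatorname{med}(f_0,f_1,f_{j+1}).$$

Thus $y_n$ and $\xi_j$ are the truncations to $[0,1]$ of $(x_n-f_0)/h$ and $(f_{j+1}-f_0)/h$. By Lemma 2.3, the first median lies in $\tilde C$ and the second in $\tilde F$.

Let $a$ and $b$ be the weak limits along $\mathcal U$ of $y_n$ and $y_n^2$ in $L_2(P_h)$. Lemma 2.7(iii) gives

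$$\mathbb E[\xi_j\mid\mathcal G_{j+1}^h]=a,\qquad\mathbb E[\xi_j^2\mid\mathcal G_{j+1}^h]=b.$$

Suppose that $b\ne a^2$, and choose $\delta\in(0,1)$ with $w=(b-a^2-2\delta)_+\ne0$. Send $x$ to $(x-f_0)/h$ on $\Omega$ and to $(x-f_0)/\|h\|$ elsewhere, and replace $\tilde\mu$ by $P_h$ on $\Omega$. This is an affine similarity of $\tilde E$ onto another $L_p$-space. It preserves (1.2) and sends $f_0,f_1$ to $0,1_\Omega$. Lemma 2.6 therefore provides $B$ and $l\in(0,1)$ such that

$$z_n=f_0+h(B+lwy_n)\in\tilde F\qquad\text{for every }n.$$

Put $c(m,n)=\|x_m-z_n\|^p$, and take the following limits along $\mathcal U$. By (3.5), $\lim_n\lim_mc(m,n)\le\lim_nc(n,n)$. Lemma 2.2 now yields

$$\lim_n\lim_m\big[c(m,n)+c(n,m)-c(n,n)-c(m,m)\big]\le0. \tag{3.7}$$

On the other hand, real numbers with $x-x'\ge z-z'\ge0$ satisfy

$$\begin{aligned}
|x-z'|^p+|x'-z|^p-|x-z|^p-|x'-z'|^p
&=p(p-1)\int_{x'}^x\!\int_{z'}^z|s-t|^{p-2}\,dt\,ds\\
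&\ge p\,2^{2-p}(z-z')^p.
\end{aligned}$$

This applies pointwise, because

$$z_n-z_m=lw\big[\operatorname{med}(f_0,f_1,x_n)-\operatorname{med}(f_0,f_1,x_m)\big]$$

lies between $0$ and $x_n-x_m$. Hence (3.7) implies $\lim_n\lim_m\|z_n-z_m\|=0$. But

$$\lim_n\lim_m\int w^2(y_n-y_m)^2\,dP_h=2\int w^2(b-a^2)\,dP_h>0,$$

a contradiction. Thus $b=a^2$, so $\xi_j=a$ for all $j$, and (3.6) follows.

Now choose $g\in E$, $g\ge0$, whose support is the union of the supports of all $x_n$ and $Tx_n$. We may assume that $g\ne0$. For rational $t$, put $\psi_\pm(s)=\min\{1,(s-t)_\pm\}$. Let $\nu_\pm$ be the weak limits along $\mathcal U$ of $\psi_\pm(x_n/g)$ in $L_2(P_g)$.

Where $f_0,f_2<tg<f_1,f_3$, the two medians in (3.6) lie on opposite sides of $tg$. This set is therefore null. Successive conditioning, using Lemma 2.7(iii), gives

$$0=\int\psi_-\Big(\frac{f_0}g\Big)\psi_+\Big(\frac{f_1}g\Big)\psi_-\Big(\frac{f_2}g\Big)\psi_+\Big(\frac{f_3}g\Big)\,dP_g=\int\nu_-^2\nu_+^2\,dP_g.$$

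Consequently, for $i\ne j$,

$$\int\psi_-(f_i/g)\,\psi_+(f_j/g)\,dP_g=\int\nu_-\nu_+\,dP_g=0.$$

As $t$ is an arbitrary rational, all the $f_i$ agree on $\{g>0\}$. Write $f_i=f+v_i$, where $f$ is supported on $\{g>0\}$ and $v_i$ on its complement.

Finally, we exclude escaping mass. By Lemma 2.7(ii), the $f_i$ have equal norms, and so do the $v_i$. For $j<i$ and $N\in\mathbb N$, the same lemma gives

$$\big\||v_i|\wedge|v_j|\big\|\le\big\||f_i|\wedge(|f_j|-Ng)_+\big\|\le\big\|1_{\{g>0\}}(|f_j|-Ng)_+\big\|.$$

Letting $N\to\infty$, we see that the $v_i$ have disjoint supports. The averages of the $f_i$ then converge to $f$, so $f\in\tilde F$.

For every finite set $S$ of indices,

$$z_S=f+\frac12\sum_{i\in S}v_i\in\tilde F.$$

For $|S|\le2$ this follows from convexity. For larger $S$, the point $z_S$ is the median of three points $z_{S\setminus\{i\}}$ with distinct $i\in S$, and induction applies.

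Since $Ax_n$ vanishes outside $\{g>0\}$, inequality (2.1) gives

$$\lambda\|x_n-z_S\|^{p-q}\|Ax_n\|^q\le\langle Ax_n,J(x_n-z_S)\rangle=\langle Ax_n,J(x_n-f)\rangle.$$

The right side does not depend on $S$, whereas $\|x_n-z_S\|\ge\frac12|S|^{1/p}\|v_0\|$. Because $q<p$, either $Ax_n=0$ for every $n$, or all $v_i$ vanish.

In the first case, (3.5) with $z=x_n$ shows that $\{x_n\}$ is Cauchy. In the second, Lemma 2.7(ii) gives

$$\lim_{n,\mathcal U}\|x_n-f_0\|=\|f_1-f_0\|=0,$$

and (3.5) implies $x_n\to f_0$. In both cases $\{x_n\}$ converges in $C$. Its limit is a fixed point by (3.3). □

The proof applies to any method with the same Fejér property.

**Corollary 3.3.** *Under (C1)–(C3), every bounded sequence in $C$ which satisfies (3.3), and satisfies (3.4) for some $\epsilon_n\to0$, converges in norm to a fixed point of $T$.*

*Algorithm 3.4.* Let $G:E\to E$ be Lipschitz, $0<\eta<1$, and $0<k\le\min\{1,2\lambda/(p-1)\}$. Starting from $x_0\in E$, put

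$$x_{n+1}=\alpha_nG(x_n)+(1-\eta)x_n+\eta\big[(1-k)Qx_n+kTQx_n\big]. \tag{3.8}$$

The iteration of Zheng and Shi [10] has this form. Their theorem requires $\sum\alpha_n=\infty$.

**Corollary 3.5.** *Assume (C1)–(C4) with $q=2$. If $\sum|\alpha_n|<\infty$, in particular if $\alpha_n=0$ for all $n$, then (3.8) converges in norm to a fixed point of $T$.*

*Proof.* The mapping $(1-k)Q+kTQ$ is nonexpansive by (3.2). For $x^*\in\mathrm{Fix}(T)$ we thus have

$$\|x_{n+1}-x^*\|\le(1+c|\alpha_n|)\|x_n-x^*\|+c|\alpha_n|,$$

so $\{x_n\}$ is bounded. By convexity, $d_n=\operatorname{dist}(x_n,C)$ satisfies $d_{n+1}\le(1-\eta)d_n+O(|\alpha_n|)$. Hence $\sum\|x_n-Qx_n\|\le2\sum d_n<\infty$. The sequence $\{Qx_n\}$ therefore satisfies (3.1) with $k_n=\eta k$, and Theorem 3.2(a) applies. □

In these spaces the viscosity term may still be used to select a particular fixed point, but norm convergence does not depend on it.

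The theorem also has a consequence that is uniform in the dimension.

**Corollary 3.6.** *Fix $2<p<\infty$, $\lambda>0$, $0<k<\min\{1,2\lambda/(p-1)\}$, $\epsilon>0$, and a function $g:\mathbb N\to\mathbb N$. There is $N$, depending only on these data, with the following property. Under (C1)–(C4) with $q=2$, every Mann sequence with constant step $k$ and $\operatorname{dist}(x_0,\mathrm{Fix}(T))\le1$ has an index $n\le N$ such that*

$$\|x_i-x_j\|\le\epsilon\qquad\text{for all }n\le i,j\le n+g(n).$$

*Proof.* We use the ultraproduct argument of Avigad and Iovino [20]. Suppose that there is a counterexample for each $N$. Translate each one so that $T0=0$ and $\|x_0\|\le2$. Their ultraproduct satisfies (C1)–(C4), and its Mann sequence has diameter at least $\epsilon$ on every interval $[n,n+g(n)]$. This contradicts Theorem 3.2(a). □

We finish by showing that the two main hypotheses are needed.

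**Proposition 3.7.** *Let $2<p<\infty$. Theorem 3.2(b), with $k_n=\frac12$ and $e_n=0$, becomes false*

(i) *if $C$ is only required to be closed and convex, even for $q=2$ and $E=L_p[0,1]$;*

(ii) *if $q=p$ is allowed, even for $C=E=\ell_p$.*

*Proof.* (i) Independent Gaussian variables span an isometric copy of $\ell_2$ in $L_p[0,1]$. On this subspace, $j_2$ induces the inner product, and nonexpansive mappings satisfy (1.2) with $q=2$ and $\lambda=\frac12$. The example of [7] can therefore be placed there.

(ii) Every nonexpansive mapping of $\ell_p$ is $p$-strict. Indeed, if $\|v\|\le\|u\|$, then convexity and Lemma 2.1 give

$$\|u\|^p-\frac p2\langle u-v,Ju\rangle\le\Big\|\frac{u+v}2\Big\|^p\le\|u\|^p-\frac{c_p}4\|u-v\|^p.$$

We adapt the idea of a slowly rotating orbit from [7, 21]. Let $u_1,u_2,\dots$ be the unit vector basis. Choose distinct unit vectors $h_0=u_1,h_1,h_2,\dots$ which run in order along the positive coordinate arcs from $u_1$ to $u_2$, from $u_2$ to $u_3$, and so on, and which include every $u_i$. Put $\gamma_j=\langle h_{j-1},Jh_j\rangle$. By Lemma 2.1,

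$$0\le1-\gamma_j\le\tfrac{p-1}2\|h_j-h_{j-1}\|^2.$$

Sufficiently fine subdivisions thus give $\gamma_j>0$ and $\prod\gamma_j\ge\frac12$.

Let $P_j$ replace the component of $x$ in the coordinate plane containing $h_{j-1}$ and $h_j$ by $\langle x,Jh_j\rangle h_j$. This is a contractive projection onto a hyperplane. Let $H_j$ be the closed half-space bounded by that hyperplane which omits $h_{j-1}$. It contains all $h_i$ with $i\ge j$. The mapping $Q_j$, equal to $I$ on $H_j$ and to $P_j$ elsewhere, is nonexpansive and positively homogeneous.

For $t_j>0$ with $\sum t_j\le\frac12$, set

$$S=I-\sum_{j\ge1}t_j(I-Q_j),\qquad T=2S-I.$$

Then $T$ is nonexpansive and $T0=0$. Let $S_N$ be defined like $S$, with the sum restricted to $j\le N$. The segment from $h_{N-1}$ to $\gamma_Nh_N$ lies in $H_j$ for all $j<N$. Therefore

$$S_N^nh_{N-1}=\gamma_Nh_N+(1-t_N)^n(h_{N-1}-\gamma_Nh_N),\qquad\|S^nh_{N-1}-S_N^nh_{N-1}\|\le2n\sum_{j>N}t_j.$$

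Choosing $t_1,n_1,t_2,n_2,\dots$ in turn, we can arrange that $\|S^{n_N}h_{N-1}-\gamma_Nh_N\|\le2^{-N}/10$. Nonexpansiveness and homogeneity then give

$$\|S^{n_1+\cdots+n_N}u_1-\gamma_1\cdots\gamma_Nh_N\|\le\tfrac1{10}.$$

For every $i$, the Mann orbit $\{S^nu_1\}$ comes within $\frac1{10}$ of a point $c_iu_i$ with $c_i\ge\frac12$. It cannot converge in norm. □
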